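# On the Terminal Cost of Online LQR Control with Predictions: How Much Pessimism Is Necessary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li and Li bound the dynamic regret of model predictive control (MPC) for online linear quadratic regulation with a look-ahead window $W$. Their controller uses the terminal matrix $P_{\max}$ associated with the largest admissible costs. We determine how far this matrix can be scaled down. With terminal matrix $\theta P_{\max}$, $0<\theta\le1$, stability and the regret bound survive for all stabilizable systems and all positive definite cost bounds if and only if $\theta\ge (W+1)/(W+2)$. Below this value, a system of dimension $W+1$ has regret exponential in the time horizon, despite exact predictions. We also treat constant costs equal to their upper bounds, so that $P_{\max}$ is the exact infinite-horizon cost-to-go. In that case the largest reduction $1-\theta$ that is safe for all systems is asymptotic to $\pi^4/(4\ln^2W)$.

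## I. Introduction

Consider the linear quadratic regulator (LQR) problem

$$
\min_{u}\ \sum_{t=1}^{T-1}\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big)+x_T^\top Q_Tx_T
\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t+B_dd_t, \tag{1}
$$

where the controller sees the cost matrices and forecasts of the disturbances only $W$ steps ahead. Zhang, Li and Li [1] run MPC with terminal matrix $P_{\max}$, the Riccati solution for known upper bounds $Q_{\max},R_{\max}$ on the costs. This choice gives exponential stability and a dynamic regret bound for every stabilizable system and every window.

Chen et al. [2] observe that $P_{\max}$ can be too pessimistic, and they avoid it by using a tracking controller. Other regret analyses, including lower bounds, study how regret depends on the window and on the prediction errors [3]–[5]. Here we ask how much of the pessimism the guarantee of [1] actually needs.

The standard stability argument for MPC requires the terminal cost to decrease by a full stage cost [6], and $\theta P_{\max}$ with $\theta<1$ need not do so. It is classical that a longer horizon can then destroy stability [7]. Relaxed conditions are available [8]–[10]. The closest is that of Köhler, Zeilinger and Grüne [10], who allow approximate control Lyapunov functions as terminal costs. Their permitted error depends on a cost-controllability constant of the system and, at a fixed horizon, tends to zero as this constant grows. Weights that increase along the window are another route to stability [11]. Recently, Couthures et al. [12] computed exact worst cases of finite-horizon LQR over norm-bounded classes of plants, for transient and sensitivity criteria. We know of no earlier exact system-independent margin for the terminal cost when $W\ge1$.

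**Contribution.** We prove three results.

1. MPC with terminal matrix $\theta P_{\max}$ is stable on all instances if and only if $\theta\ge(W+1)/(W+2)$. This follows from a necessary and sufficient test for arbitrary positive scalar weights on the stages of the window (Theorem 1).
2. If the costs are constant and equal to their upper bounds, the margin $1-\theta$ that is safe for all systems is $(1+o(1))\pi^4/(4\ln^2W)$ (Theorem 2). Thus $0.99$ times the exact value function is a destabilizing terminal cost for some system and some window.
3. For $(W+1)/(W+2)\le\theta\le1$, the regret bound of [1] remains valid. For smaller $\theta$, the regret can be exponential in $T$ (Theorem 3).

The unstable systems depend on $W$ and $\theta$, and their dimension grows with $W$.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_P^2=x^\top Px$. For matrices, $^*$ is the conjugate transpose. The vectors $\mathbf e_i$ form the standard basis. Throughout, $N:=W+1$.

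## II. Problem Setup and Preliminaries

### A. Problem Formulation: Online LQR

An *instance* consists of a system, cost bounds and a cost sequence that satisfy the following assumptions.

**Assumption 1.** $(A,B)$ is stabilizable.

**Assumption 2.** For all $t$, $\;0\prec Q_{\min}\preceq Q_t\preceq Q_{\max}$ and $0\prec R_{\min}\preceq R_t\preceq R_{\max}$.

We call the instance *tight* if $Q_t\equiv Q_{\max}$ and $R_t\equiv R_{\max}$. Write $\ell_t(x,u)=x^\top Q_tx+u^\top R_tu$, and let $\ell_{\max}$ be the same form with $Q_{\max},R_{\max}$.

At time $t$ the controller knows $x_t$, the matrices $Q_i,R_i$ and forecasts $d_{i|t}=d_i+e_{i|t}$ for $t\le i\le t+W$. Its dynamic regret is its total cost minus the optimal value of (1).

### B. Preliminaries: Optimal Offline Controller

Define
$$F_{Q,R}(P)=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA .$$
Let $P_{\max}$ be the unique positive definite fixed point of $F_{Q_{\max},R_{\max}}$. Let $K_{\max}$ be its gain and $A_{\max}=A-BK_{\max}$. Put
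$$\tau^2=\frac{\lambda_{\max}(P_{\max})}{\lambda_{\min}(Q_{\min})},\qquad \rho^2=1-\tau^{-2}.$$
Then
$$
\|A_{\max}y\|^2_{P_{\max}}=\|y\|^2_{P_{\max}}-\ell_{\max}(y,-K_{\max}y)\le\rho^2\|y\|_{P_{\max}}^2. \tag{2}
$$

For the offline problem, set $P_T=Q_T$, $P_t=F_{Q_t,R_t}(P_{t+1})$, $S_t=R_t+B^\top P_{t+1}B$ and $K_t=S_t^{-1}B^\top P_{t+1}A$. Let $\Phi$ be the transition matrix of $A-BK_t$.

**Proposition 1** ([1, Propositions 1, 2 and 11, Lemma 1]). *We have $P_t\preceq P_{\max}$ and $\|\Phi(t,t_0)\|\le\tau\rho^{t-t_0}$. The offline optimal action at state $x_t$ is*
$$
u_t^\star=-K_tx_t-\sum_{i=t}^{T-1}K_t^{d,i}B_dd_i,\qquad K_t^{d,i}=S_t^{-1}B^\top\Phi(i+1,t+1)^\top P_{i+1}.
$$
*The regret of a controller equals $\sum_t\|u_t-u_t^\star\|_{S_t}^2$, with $u_t^\star$ evaluated at that controller's own state.*

## III. Model Predictive Control

Fix weights $w_0,\dots,w_W>0$ and $\theta>0$. At time $t$, the controller $\mathrm{MPC}(w,\theta)$ solves

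$$
\min\ \sum_{j=0}^{W}w_j\,\ell_{t+j}(x_{t+j},u_{t+j})+\theta\|x_{t+N}\|^2_{P_{\max}}
\quad\text{s.t.}\quad x_{k+1}=Ax_k+Bu_k+B_dd_{k|t}, \tag{3}
$$

and applies the first input. We write $\mathrm{MPC}(\theta)$ when all $w_j=1$. The algorithm of [1] is $\mathrm{MPC}(1)$.

Stability refers to running (3) indefinitely with zero disturbances and zero forecasts. The controller is *stable* if there are $C$ and $r<1$ such that $\|x_t\|\le Cr^{t-t_0}\|x_{t_0}\|$ for all $t\ge t_0$ and all $x_{t_0}$.

**Theorem 1.** *Let $p_0=0$ and $p_{j+1}=w_j^2/(2w_j-p_j)$, for as long as the denominators are positive. Consider the condition*
$$
p_j<2w_j\quad(0\le j\le W),\qquad \theta\ge p_{W+1}. \tag{4}
$$

*(i) If (4) holds, then $\mathrm{MPC}(w,\theta)$ is stable on every instance.*

*(ii) If (4) fails, there is a single-input instance of dimension $W+1$, with constant costs, whose closed-loop matrix has spectral radius greater than one.*

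*For $w_j\equiv1$ we have $p_j=j/(j+1)$, so (4) reads $\theta\ge(W+1)/(W+2)$.*

The examples in part (ii) use a matrix $Q_{\max}$ that greatly overestimates the true cost in some directions. The next theorem describes what happens when there is no overestimate. It involves the Landau constants [13],
$$
L_W=\sum_{k=0}^W\Big(4^{-k}\binom{2k}{k}\Big)^2=\frac{\ln W}{\pi}+O(1).
$$

**Theorem 2.** *Let $0<\theta<1$ and $s=\sqrt{(1-\theta)/\theta}$.*

*(i) If $L_Ws+\arctan s<\pi/2$, then $\mathrm{MPC}(\theta)$ is stable on every tight instance.*

*(ii) There are absolute constants $C,W_0$ with the following property. If $W\ge W_0$ and*
$$s>\frac{\pi^2}{2\ln W}+\frac{C}{\ln^2W},$$
*then on some single-input tight instance of dimension $O(W^2)$, the closed-loop matrix of $\mathrm{MPC}(\theta)$ has spectral radius greater than one.*

*Consequently, the supremum $\theta_W$ of the values $\theta<1$ that fail to stabilize some tight instance satisfies*
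$$
1-\theta_W=\frac{\pi^4}{4\ln^2W}\Big(1+O\Big(\frac1{\ln W}\Big)\Big).
$$

**Role of $W$:** For $W=0$ the threshold is $1/2$, the analogue of the classical LQR gain margin [14]. On a fixed time-invariant system, a long enough window compensates for a poor terminal cost [8]–[10]. Uniformly over systems, the margin instead tends to zero as the window grows.

**Discounting:** One may wish to give distant stages less weight. Take $w_j=\cos^{2j}\varphi$ with $0<\varphi<\pi/2$. Induction gives
$$p_j=\cos^{2j-1}\varphi\;\frac{\sin j\varphi}{\sin (j+1)\varphi}.$$
Hence some terminal weight is safe for all instances if and only if the discount factor $\cos^2\varphi$ exceeds $\cos^2\frac{\pi}{W+2}$.

## IV. Dynamic Regret Analysis

On a finite horizon, $\mathrm{MPC}(\theta)$ uses (3) for $t\le T-N$. After that it solves the remaining part of (1) with the current forecasts.

**Theorem 3.** *(i) If $(W+1)/(W+2)\le\theta\le1$, then on every instance*
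$$
\mathrm{Regret}\le\alpha\Big[\rho^{2W}\Big(\|x_1\|^2+\sum_{t=1}^{T-1}\|B_dd_t\|^2\Big)+\sum_{t=1}^{T-1}\ \sum_{i=t}^{\min\{t+W,\,T-1\}}\rho^{\,i-t}\|B_de_{i|t}\|^2\Big],
$$
*where $\alpha$ depends only on $A$, $B$ and the four cost bounds.*

*(ii) If $0<\theta<(W+1)/(W+2)$, there is an instance with constant costs, zero disturbances, exact predictions and $\|x_1\|=1$ on which $\mathrm{Regret}\ge c\,r^{T}$ for all large $T$, with constants $c>0$ and $r>1$. Under the hypotheses of Theorem 2(ii), the instance can be taken tight.*

Part (i) implies a bound of the form in [1, Theorem 1]. Among the scalings $\theta\le1$, we have therefore found exactly those to which that theorem extends.

### A. Proof Sketch

Complete proofs are in the Appendix.

***Step 1:*** We reweight the planned stage costs by $p_j$, which for ordinary MPC means $0,\frac12,\frac23,\dots$. Under (4), the decrease of the reweighted cost is a sum of nonnegative terms. This proves Theorem 1(i).

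***Step 2:*** Step 1 uses optimality in only one direction, the difference of two successive plans. We build a system in which essentially no other direction is available. This proves Theorem 1(ii).

***Step 3:*** On a tight instance, an eigenvalue can reach the unit circle only after a certain subspace has turned through the angle $\pi/2-\arctan s$. Landau's kernel [13] shows that this subspace turns at speed at most $L_W$ as $s$ grows. This proves Theorem 2(i).

***Step 4:*** We attain this speed asymptotically with a product of rotations whose angles are the coefficients of Fejér's classical polynomials. Such products are $SU(2)$ nonlinear Fourier series, and the algebraic identities we need for them are standard [15]. This proves Theorem 2(ii).

***Step 5:*** The stability constants from Step 1 do not depend on $W$. Together with the regret formula of [1], this gives Theorem 3.

## V. Numerical Example

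Let
$$
A=\begin{bmatrix}-1&0.6\\1&0.8\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad 
Q_{\max}=\begin{bmatrix}97.01&-0.206\\-0.206&0.0036\end{bmatrix},
$$
with $Q_t\equiv10^{-3}I$ and $R_t\equiv R_{\max}=1$. Substitution shows that $P_{\max}=\mathrm{diag}(99,1)$. The second row of every closed-loop matrix is $(1,\ 0.8)$. The table gives the first row and the spectral radius, rounded.

| $W$ | $\theta$ | first row | spectral radius |
|---|---|---|---|
| 0 | 1/2 | $(-0.020,\ 0.012)$ | 0.81 |
| 1 | 1/2 | $(-0.327,\ 0.302)$ | 1.02 |
| 1 | 2/3 | $(-0.355,\ 0.244)$ | 0.98 |

At $\theta=1/2$, one more exact prediction destabilizes the loop. Raising $\theta$ to the threshold of Theorem 1 restores stability.

## VI. Conclusion

The terminal cost of [1] can be reduced by the fraction $1/(W+2)$, and by no more, if the guarantees are to hold on every instance. On tight instances the safe fraction is asymptotically $\pi^4/(4\ln^2W)$. Two questions remain open. One is the threshold when the state dimension is fixed. The other is the threshold when the upper and lower cost bounds differ by a fixed factor.

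## References

[1] R. Zhang, Y. Li, N. Li, "On the regret analysis of online LQR control with predictions," ACC, 2021. arXiv:2102.01309.

[2] Y. Chen, T. L. Molloy, T. Summers, I. Shames, "Regret analysis of online LQR control via trajectory prediction and tracking," arXiv:2302.10411.

[3] Y. Li, X. Chen, N. Li, "Online optimal control with linear dynamics and predictions: Algorithms and regret analysis," arXiv:1906.11378.

[4] C. Yu, G. Shi, S.-J. Chung, Y. Yue, A. Wierman, "The power of predictions in online control," arXiv:2006.07569.

[5] Y. Lin, Y. Hu, G. Qu, T. Li, A. Wierman, "Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity," arXiv:2210.12312.

[6] D. Q. Mayne, J. B. Rawlings, C. V. Rao, P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica* 36, 2000.

[7] R. R. Bitmead, M. Gevers, I. R. Petersen, R. J. Kaye, "Monotonicity and stabilizability properties of solutions of the Riccati difference equation," *Systems & Control Letters* 5, 1985.

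[8] G. Grimm, M. J. Messina, S. E. Tuna, A. R. Teel, "Model predictive control: For want of a local control Lyapunov function, all is not lost," *IEEE Trans. Automat. Control* 50, 2005.

[9] L. Grüne, A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Automat. Control* 53, 2008.

[10] J. Köhler, M. N. Zeilinger, L. Grüne, "Stability and performance analysis of NMPC: Detectable stage costs and general terminal costs," arXiv:2110.11021.

[11] M. Alamir, "Stability proof for nonlinear MPC design using monotonically increasing weighting profiles without terminal constraints," arXiv:1703.02761.

[12] A. Couthures, G. Bianchin, J. M. Hendrickx, "Performance estimation reveals worst-case limitations of finite-horizon LQR," arXiv:2612.24277.

[13] E. Landau, "Abschätzung der Koeffizientensumme einer Potenzreihe," *Arch. Math. Phys.* 21, 1913.

[14] B. D. O. Anderson, J. B. Moore, *Optimal Control: Linear Quadratic Methods*, Dover, 2007.

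[15] M. Alexis, G. Mnatsakanyan, C. Thiele, "Quantum signal processing and nonlinear Fourier analysis," *Rev. Mat. Complut.* 37, 2024.

## Appendix

Auxiliary notation is local to each subsection, except that Subsection D uses the notation of Lemma 2.

### A. Proof of Theorem 1(i)

Write $P=P_{\max}$ and $\delta_j=2w_j-p_j>0$. In any real inner product space,
$$
2w_j\langle a,a-b\rangle=\delta_j\Big\|a-\frac{w_j}{\delta_j}b\Big\|^2+p_j\|a\|^2-p_{j+1}\|b\|^2. \tag{5}
$$

For $t\le k\le t+W$, let $z_{k|t}$ be the state–input pair planned at time $t$ for stage $k$. Let $y_t$ be the planned terminal state, and extend the plan by $z_{t+N|t}=(y_t,-K_{\max}y_t)$. Pairs belonging to stage $k$ are measured in the norm $\|z\|_k^2=\ell_k(z)$. Define
$$
\Psi_t=\sum_{j=0}^Wp_j\|z_{t+j|t}\|_{t+j}^2+\theta\|y_t\|_P^2,
$$
$$
r_{k,j}=z_{k|k-j}-\frac{w_j}{\delta_j}z_{k|k-j-1},\qquad \Delta_t=y_{t+1}-A_{\max}y_t .
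$$

The extended plan of time $t$, with its first stage removed, is feasible at time $t+1$. Its terminal state is $A_{\max}y_t$. First-order optimality at time $t+1$ therefore gives, with $k=t+1+j$,
$$
\sum_{j=0}^W2w_j\langle z_{k|t+1},\,z_{k|t+1}-z_{k|t}\rangle_k+2\theta\langle y_{t+1},\Delta_t\rangle_P=0 .
$$
By (2),
$$2\langle y_{t+1},\Delta_t\rangle_P=\|y_{t+1}\|_P^2-\|y_t\|_P^2+\ell_{\max}(z_{t+N|t})+\|\Delta_t\|_P^2 .$$
Applying (5) to the other terms and using $p_0=0$, we obtain
$$
\Psi_t-\Psi_{t+1}=\sum_{j=0}^W\delta_j\|r_{t+1+j,\,j}\|_{t+1+j}^2+\theta\|\Delta_t\|_P^2+(\theta\ell_{\max}-p_N\ell_{t+N})(z_{t+N|t}). \tag{6}
$$
The last term is nonnegative by (4).

Fix $t_0$, and let $V$ be the optimal value of (3) at time $t_0$. The feedback $-K_{\max}$ shows that $V\le\max\{\theta,w_0,\dots,w_W\}\|x_{t_0}\|_P^2$. Since $p_j<2w_j$, we have $0\le\Psi_{t_0}\le2V$. Summing (6) gives
$$
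\sum_{k-j>t_0}\delta_j\|r_{k,j}\|_k^2+\theta\sum_{t\ge t_0}\|\Delta_t\|_P^2\le2V .
$$
Next, $y_{t+1}=A_{\max}y_t+\Delta_t$ and $\theta\|y_{t_0}\|_P^2\le V$. So (2) and Young's convolution inequality yield
$$\sum_{t\ge t_0}\|y_t\|_P^2\le\frac{3V}{\theta(1-\rho)^2}.$$

Put $m_j=\prod_{i<j}w_i/\delta_i$. For $k\ge t_0$ and $J=\min\{N,k-t_0\}$, the pair actually applied at stage $k$ is
$$z_{k|k}=\sum_{j<J}m_jr_{k,j}+m_Jz_{k|k-J}.$$
If $J<N$, the last vector belongs to the plan of time $t_0$. If $J=N$, its squared norm is at most $\|y_{k-N}\|_P^2$, by (2). The Cauchy–Schwarz inequality now gives
$$
\sum_{k\ge t_0}\|z_{k|k}\|_k^2\le\Big(\sum_{j\le W}\frac{m_j^2}{\delta_j}+\max_{j\le N}m_j^2\Big)\Big(2+\frac1{\min_jw_j}+\frac{3}{\theta(1-\rho)^2}\Big)V .
$$

Hence $\sum_{k\ge t_0}\|x_k\|^2\le C\|x_{t_0}\|^2$, with $C>1$ independent of $t_0$. These tail sums therefore shrink by the factor $1-1/C$ at each step, and
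$$
\|x_t\|^2\le C(1-1/C)^{t-t_0}\|x_{t_0}\|^2. \tag{7}
$$
This proves stability. ∎

For later use, suppose $w_j\equiv1$ and $N/(N+1)\le\theta\le1$. Then $m_j=1/(j+1)$ and $m_j^2/\delta_j=1/((j+1)(j+2))$. Thus (7) holds with $C=18\tau^2/(1-\rho)^2$, which depends on neither $W$ nor $\theta$.

### B. Proof of Theorem 1(ii)

The following lemma lets us use stage costs with cross terms.

**Lemma 1.** *Consider $x_+=\mathcal Ax+\mathcal Bv$ with a positive definite quadratic stage cost $\ell(x,v)$. Suppose $P\succ0$ satisfies*
$$\|x\|_P^2\ge\min_v\big[\ell(x,v)+\|\mathcal Ax+\mathcal Bv\|_P^2\big]\quad\text{for all }x .$$
*Then there is an instance with constant costs and $P_{\max}=P$ on which $\mathrm{MPC}(w,\theta)$ has the same closed-loop matrix as the receding horizon controller with stage costs $w_j\ell$ and terminal matrix $\theta P$. If equality holds for all $x$, the instance is tight.*

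*Proof.* Complete the square to write $\ell=x^\top Qx+u^\top Ru$, where $u=v+Lx$ and $Q,R\succ0$. Set $A=\mathcal A-\mathcal BL$ and $B=\mathcal B$. This substitution preserves state trajectories and costs.

The hypothesis becomes $P\succeq F_{Q,R}(P)$. Take $Q_{\min}=Q$, $R_{\min}=R_{\max}=R$ and $Q_{\max}=Q+P-F_{Q,R}(P)$. Then $P=F_{Q_{\max},R}(P)$. Since $P,Q_{\max}\succ0$, the associated gain is stabilizing, so Assumption 1 holds. ∎

**Choice of parameters.** For $a\in\mathbb R^{N+1}$, let
$$q(a)=\sum_{j=0}^W2w_ja_j(a_j-a_{j+1})+\theta a_N^2 .$$
If (4) fails, then $q(a)<0$ for some $a$. To see this, write $\delta_j=2w_j-p_j$ and use (5) in the following two cases.

- Suppose all $\delta_j>0$. Take $a_N=1$ and $a_j=(w_j/\delta_j)a_{j+1}$. Then $q(a)=\theta-p_N<0$.
- Suppose $j$ is the first index with $\delta_j\le0$. Take $a_j=1$ and define the earlier entries by the same recursion. Take $a_{j+1}=\varepsilon$ and set the later entries to zero. Then $q(a)=\delta_j-2w_j\varepsilon+O(\varepsilon^2)$, which is negative for small $\varepsilon>0$.

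Fix such an $a$. For $0<\mu<1$ and $\sigma>a_N^2/(1-\mu^2)$, put
$$f(\lambda)=\sum_{j=0}^Ww_ja_j(\lambda a_j-a_{j+1})+\theta\sigma(\lambda-\mu).$$
If $\sigma$ decreases to its lower bound and then $\mu\to1$, the value $f(1)$ tends to $q(a)/2$. We may therefore fix $\mu,\sigma$ with $f(1)<0$. The function $f$ is affine with positive slope, so it has a root $\lambda>1$.

Extend $a$ by $a_{k+1}=\mu a_k$ for $k\ge N$. Set $c_k=\lambda a_k-a_{k+1}$ for $k\ge0$, and $p_*=\sigma(\lambda-\mu)^2$. Then
$$
(1-\mu^2)p_*>c_N^2,\qquad \sum_{k\ge0}\lambda^{-k}c_{j+k}=\lambda a_j . \tag{8}
$$

**The system.** On $\mathbb R^N$, let $\mathcal A\mathbf e_i=\mathbf e_{i+1}$ for $i<N$, $\mathcal A\mathbf e_N=\mu\mathbf e_N$, and $\mathcal B=\mathbf e_1$. With $c=(c_1,\dots,c_N)^\top$, the output $y=c_0v+c^\top x$ has impulse response $(c_k)_{k\ge0}$. For $\eta,\Lambda>0$, take
$$
\ell(x,v)=y^2+\eta(\|x\|^2+v^2),\qquad P=\mathrm{diag}\big(W\Lambda,(W-1)\Lambda,\dots,\Lambda,\;p_*\big).
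$$
Then
$$P-\mathcal A^\top P\mathcal A-cc^\top=\Lambda\,\mathrm{diag}(1,\dots,1,0)+M,$$
where $M$ does not depend on $\Lambda$ and $M_{NN}=(1-\mu^2)p_*-c_N^2>0$. This matrix dominates $\eta I$ for all large $\Lambda$ and all small $\eta$. Taking $v=0$ shows that Lemma 1 applies.

**The unstable mode.** For planned inputs $v_0,\dots,v_W$, the terminal cost is
$$\theta\Lambda\sum_{j=1}^Wjv_j^2+\theta p_*(\mathbf e_N^\top x_N)^2 .$$
Let $\Lambda\to\infty$ and $\eta\to0$. Block inversion of the Hessian in $v$ shows that the gain converges to the gain of the following problem: set $v_1=\dots=v_W=0$ and minimize
$$\sum_{j=0}^Ww_jy_j^2+\theta p_*(\mathbf e_N^\top x_N)^2$$
over $v_0$. This limit problem is strictly convex, because $\partial(\mathbf e_N^\top x_N)/\partial v_0=1$.

Take $x_0=(\lambda I-\mathcal A)^{-1}\mathbf e_1$ and try $v_0=1$. Then $x_1=\lambda x_0$ and $x_N=\lambda\mathbf e_N/(\lambda-\mu)$. By (8), $y_j=\lambda a_j$. Half the derivative of the objective in $v_0$ is
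$$\sum_{j=0}^Ww_j\lambda a_jc_j+\frac{\theta p_*\lambda}{\lambda-\mu}=\lambda f(\lambda)=0 .$$
So $v_0=1$ is optimal, and the limiting closed loop has the eigenvalue $\lambda>1$. By continuity, the spectral radius exceeds one for large $\Lambda$ and small $\eta$. ∎

### C. Proof of Theorem 2(i)

Consider a real system $x_+=\mathcal Ax+\mathcal Bv$, $y=\mathcal Cx+\mathcal Dv$ with $\mathcal A$ Schur stable. Its transfer function is
$$g(\zeta)=\mathcal D+\zeta\mathcal C(I-\zeta\mathcal A)^{-1}\mathcal B=\sum_{k\ge0}g_k\zeta^k .$$
Let $G=(g_{i-j})_{0\le i,j\le W}$ be its lower triangular block Toeplitz matrix. Let $Z$ be the block down-shift, so that $ZG=GZ$. Let $E_0$ and $E_W$ be the embeddings into the first and last blocks.

We identify a block column $a=(a_0,\dots,a_W)$ with the polynomial $a(\zeta)=\sum_ja_j\zeta^j$. Call $(a,b)$ a *pair* if, for some vector $\eta$,
$$
b=-G^*a,\qquad a=Gb+E_W\eta . \tag{9}
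$$
These are equations of discrete Marchenko type.

**Lemma 2.** *Apply the receding horizon controller that minimizes $\sum_{j=0}^W(\|v_j\|^2+\|y_j\|^2)$. Let $|\lambda|\ge1$ and $\zeta=1/\lambda$. Then $\lambda$ is a closed-loop eigenvalue if and only if some pair satisfies $a(\zeta)=g(\zeta)b(\zeta)$ and $b(\zeta)\ne0$.*

*Proof.* A plan $v$ with outputs $y$ is optimal exactly when $v=-G^*y$. We use the invertible substitution
$$a=(\lambda I-Z^*)y,\qquad b=(\lambda I-Z^*)v .$$
It turns $v=-G^*y$ into $b=-G^*a$, and it gives $a(\zeta)=\lambda y_0$ and $b(\zeta)=\lambda v_0$.

The relation $x_1=\lambda x_0$ means $x_0=(\lambda I-\mathcal A)^{-1}\mathcal Bv_0$. For this initial state, the sequence $\lambda x_j-x_{j+1}$ starts at zero and is driven by $b$. The outputs are therefore characterized by
$$y_0=g(\zeta)v_0,\qquad \lambda y_j-y_{j+1}=(Gb)_j\quad(j<W).$$
These conditions say precisely that $a(\zeta)=g(\zeta)b(\zeta)$ and that $a-Gb$ is supported on the last block.

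Finally, $x_0\ne0$ forces $v_0\ne0$ by the formula for $x_0$. Conversely, $v_0\ne0$ forces $x_0\ne0$, since the optimal plan from zero is zero. ∎

**Lemma 3.** *Let $g=sh$, where $\|h\|\le1$ on the unit circle and $0\le L_Ws<\pi/2$. Then every pair satisfies $\|b(\zeta)\|\le\tan(L_Ws)\|a(\zeta)\|$ for $|\zeta|=1$.*

*Proof.* Write $G=sH$ and regard $s$ as a variable. Define block columns of matrices
$$\mathbf a=(I+GG^*)^{-1}E_W,\quad \mathbf b=-G^*\mathbf a,\quad \mathbf d=(I+G^*G)^{-1}E_0,\quad \mathbf c=G\mathbf d .$$
The pairs are exactly $(\mathbf a\eta,\mathbf b\eta)$. We have $\mathbf a-G\mathbf b=E_W$ and $\mathbf d+G^*\mathbf c=E_0$.

*A unitary matrix.* Let $f,f'$ be block columns and $k\ge0$. On the unit circle, the coefficients of $\zeta^k$ and $\zeta^{-k}$ in $f(\zeta)^*f'(\zeta)$ are $f^*Z^{*k}f'$ and $f^*Z^kf'$, respectively. For $k\ge1$,
$$\mathbf a^*Z^k\mathbf a+\mathbf b^*Z^k\mathbf b=\mathbf a^*Z^kE_W=0,\qquad \mathbf c^*Z^k\mathbf c+\mathbf d^*Z^k\mathbf d=E_0^*Z^k\mathbf d=0 .$$
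For arbitrary $f,f'$ we also have
$$
\begin{aligned}
\mathbf c^*Z^{*k}f+\mathbf d^*Z^{*k}f'&=\mathbf d^*Z^{*k}(G^*f+f')&&(k\ge0),\\
\mathbf c^*Z^{k}f+\mathbf d^*Z^{k}f'&=\mathbf c^*Z^k(f-Gf')&&(k\ge1).
\end{aligned} \tag{10}
$$
Both right sides vanish at $(f,f')=(\mathbf a,\mathbf b)$.

Let $\Omega=\mathbf a^*\mathbf a+\mathbf b^*\mathbf b\succ0$ and $\Omega'=\mathbf c^*\mathbf c+\mathbf d^*\mathbf d\succ0$, and put
$$
U(\zeta)=\begin{bmatrix}\mathbf a(\zeta)\\ \mathbf b(\zeta)\end{bmatrix}\Omega^{-1/2},\qquad V(\zeta)=\begin{bmatrix}\mathbf c(\zeta)\\ \mathbf d(\zeta)\end{bmatrix}\Omega'^{-1/2}.
$$
The identities above show that the square matrix $[U\ V]$ is unitary on the circle.

*Its derivative.* Let a dot denote $\partial/\partial s$. Then $V^*\dot U=\Omega'^{-1/2}X\Omega^{-1/2}$, where
$$X(\zeta)=\mathbf c(\zeta)^*\dot{\mathbf a}(\zeta)+\mathbf d(\zeta)^*\dot{\mathbf b}(\zeta).$$
Differentiating (9) gives $G^*\dot{\mathbf a}+\dot{\mathbf b}=-H^*\mathbf a$ and $\dot{\mathbf a}-G\dot{\mathbf b}=H\mathbf b$. By (10), the Fourier coefficients of $X$ agree at nonnegative frequencies with those of $f_+$, and at negative frequencies with those of $f_-$, where
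$$f_+(\zeta)=-\mathbf d(\zeta)^*h(\zeta)^*\mathbf a(\zeta),\qquad f_-(\zeta)=\mathbf c(\zeta)^*h(\zeta)\mathbf b(\zeta).$$
The function $f_+$ has no frequency above $W$, and $f_-$ has none below $-W$.

Let $\psi(z)=\sum_{k=0}^W4^{-k}\binom{2k}{k}z^k$, a partial sum of $(1-z)^{-1/2}$. With $m$ the uniform probability measure on the circle,
$$\psi(z)^2=1+z+\dots+z^W+O(z^{W+1}),\qquad \int|\psi|^2\,dm=L_W .$$
Comparing coefficients gives
$$X(\zeta)=\int\Big[\overline{\psi(z)}^{\,2}f_+(\zeta z)+z\psi(z)^2f_-(\zeta z)\Big]dm(z).$$
Consequently,
$$
(V^*\dot U)(\zeta)=\int V(\zeta z)^*\begin{bmatrix}0&z\psi(z)^2h(\zeta z)\\-\overline{\psi(z)}^{\,2}h(\zeta z)^*&0\end{bmatrix}U(\zeta z)\,dm(z).
$$
The middle matrix has norm at most $|\psi(z)|^2$. Therefore $\|V^*\dot U\|\le L_W$.

*The angle.* Fix $\zeta$ and a unit vector $U\xi$ at the given value of $s$. Solve $\dot\xi=-U^*\dot U\xi$ backwards to $s=0$. Since $U^*\dot U$ is skew-Hermitian, $U\xi$ stays on the unit sphere. Its velocity is $VV^*\dot U\xi$, which has norm at most $L_W$. At $s=0$ its lower block vanishes. So the original vector makes an angle of at most $L_Ws$ with the subspace $\{b=0\}$, as claimed. ∎

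Now take a tight instance, and write $P=P_{\max}$. Put
$$v=(R+B^\top PB)^{1/2}(u+K_{\max}x),\qquad z=(Q^{1/2}x,\ R^{1/2}u).$$
The Riccati equation gives $\|x_+\|_P^2+\|z\|^2=\|x\|_P^2+\|v\|^2$. The system from $v$ to $z$ has the stable state matrix $A_{\max}$, and this identity shows that its transfer function $h$ satisfies $\|h\|\le1$ on the circle. The same identity turns the objective (3) into
$$\theta\Big(\|x_0\|_P^2+\sum_{j=0}^W\big(\|v_j\|^2+s^2\|z_j\|^2\big)\Big).$$
Thus $\mathrm{MPC}(\theta)$ is the controller of Lemma 2 for $g=sh$.

By Lemmas 2 and 3, an eigenvalue on the unit circle would force $s\tan(L_Ws)\ge1$. The hypothesis excludes this for the given $s$ and for all smaller values. The closed-loop matrix is continuous in $s$ and equals $A_{\max}$ at $s=0$. It is therefore Schur stable. ∎

### D. Proof of Theorem 2(ii)

All implied constants in this subsection are absolute, and $W$ is large. Let
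$$\Sigma=\sum_{k=1}^N\Big(\frac1k-\frac1{N+1}\Big)=\ln W+O(1),\qquad \beta=\frac{\pi}{2(\Sigma-1)} .$$
Define angles $\varphi_0,\dots,\varphi_{2N}$ by $\varphi_N=0$ and
$$\varphi_{N-k}=-\varphi_{N+k}=\beta\Big(\frac1k-\frac1{N+1}\Big),\qquad 1\le k\le N .$$
Their total is zero, while $\sum_{j\le W}\varphi_j=\pi/2+\beta$. Put
$$
X_j=\varphi_j\begin{bmatrix}0&\zeta^j\\-\zeta^{-j}&0\end{bmatrix},\qquad 
M_k=e^{X_0}\cdots e^{X_k}=\begin{bmatrix}d_k(1/\zeta)&c_k(\zeta)\\-c_k(1/\zeta)&d_k(\zeta)\end{bmatrix}.
$$
The last form follows by induction from $c_{-1}=0$, $d_{-1}=1$ and
$$
\begin{aligned}
c_k(\zeta)&=c_{k-1}(\zeta)\cos\varphi_k+\zeta^kd_{k-1}(1/\zeta)\sin\varphi_k,\\
d_k(\zeta)&=d_{k-1}(\zeta)\cos\varphi_k-\zeta^kc_{k-1}(1/\zeta)\sin\varphi_k .
\end{aligned}
$$
Thus $c_k,d_k$ are real polynomials of degree at most $k$, and $d_k(0)=\prod_{j\le k}\cos\varphi_j>0$. From $\det M_k=1$ and the recursion,
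$$
d_k(\zeta)d_k(1/\zeta)+c_k(\zeta)c_k(1/\zeta)=1,\qquad c_kd_{k-1}-c_{k-1}d_k=\zeta^k\sin\varphi_k . \tag{11}
$$
Our plant is $g=c_{2N}/d_{2N}$.

**Lemma 4.** *The function $g$ has no pole in the closed unit disk, and $|g|\le\pi\beta+O(\beta^2)$ there.*

*Proof.* At $\zeta=1$ we have $M_{2N}=I$. Now let $\zeta=e^{i\omega}$ with $0<|\omega|\le\pi$.

For an interval $\mathcal I$ of indices, let $M_{\mathcal I}$ be the ordered product of the matrices $e^{X_j}$, and let $Y_{\mathcal I}=\sum_{j\in\mathcal I}X_j$. Put $\varepsilon(\mathcal I)=\|M_{\mathcal I}-I-Y_{\mathcal I}\|$. Each $X_j$ is skew-Hermitian, so the products are unitary and $\varepsilon(\{j\})\le\varphi_j^2/2$. For adjacent intervals, in either order,
$$
\varepsilon(\mathcal I\cup\mathcal J)\le\varepsilon(\mathcal I)+(1+\|Y_{\mathcal I}\|)\,\varepsilon(\mathcal J)+\|Y_{\mathcal I}\|\|Y_{\mathcal J}\| . \tag{12}
$$

Split the indices into the central interval $|j-N|\le1/|\omega|$ and two outer intervals, which may be empty.

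- Build the central interval outwards, alternating sides. Just before $N\pm k$ is added, antisymmetry of the angles gives $\|Y_{\mathcal I}\|\le2\beta k|\omega|+\beta/k$. By (12), the error grows by $O(\beta^2)(|\omega|+k^{-2})$. The sum over $k\le1/|\omega|$ is $O(\beta^2)$.
- Build each outer interval inwards. Its angles are monotone and of one sign. Just before $N\pm k$ is added, summation by parts gives $\|Y_{\mathcal I}\|\le\pi\beta/(k|\omega|)\le\pi\beta$. The error grows by $O(\beta^2)/(k^2|\omega|)$. The sum over $k>1/|\omega|$ is $O(\beta^2)$.

The same estimates give $\|Y_{\mathcal I}\|=O(\beta)$ for all three completed intervals. Two more applications of (12) yield $M_{2N}=I+\sum_jX_j+O(\beta^2)$, uniformly in $\omega$.

The matrix $\sum_jX_j$ has zero diagonal. Its upper right entry has modulus
$$2\beta\,\Big|\sum_{k=1}^N\Big(1-\frac k{N+1}\Big)\frac{\sin k\omega}{k}\Big|\le\pi\beta,$$
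because the sum is a Fejér mean of a sawtooth function bounded by $\pi/2$. Hence $|d_{2N}-1|=O(\beta^2)$ and $|c_{2N}|\le\pi\beta+O(\beta^2)$ on the circle. The maximum principle extends both bounds to the disk. ∎

**The unstable mode.** Write $c=c_W$ and $d=d_W$. By (11), $g=c/d+O(\zeta^N)$ near zero. As coefficient vectors, this says $c=Gd$. Define the reversed polynomials
$$a(\zeta)=\zeta^Wd(1/\zeta),\qquad b(\zeta)=-\zeta^Wc(1/\zeta).$$
Reversing the order of coordinates transposes a scalar Toeplitz matrix, so $b=-G^*a$. By (11), $da-cb=\zeta^W$, and therefore
$$a-gb=\zeta^W/d(0)+O(\zeta^N).$$
This shows that $(a,b)$ is a pair.

The function $\chi=(a-gb)/\zeta^W$ is real and continuous on $[0,1]$, with $\chi(0)=1/d(0)>0$. At $\zeta=1$ the rotations commute. Hence $g(1)=0$ and
$$\chi(1)=d(1)=\cos(\pi/2+\beta)<0 .$$
So $a(\zeta)=g(\zeta)b(\zeta)$ for some $\zeta\in(0,1)$. At that point $b(\zeta)\ne0$, because $da-cb=\zeta^W$. By Lemma 2, the controller for $g$ has the closed-loop eigenvalue $1/\zeta>1$.

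**A tight instance.** We have $\pi\beta=\pi^2/(2\ln W)+O(\ln^{-2}W)$. For a suitable absolute $C$, the hypothesis and Lemma 4 therefore give $s>\sup_{|\zeta|\le1}|g|$.

By the bounded real lemma, $g/s$ has a stable real realization of order at most $2N$ whose system matrix is a contraction. Denote its state by $\xi$ and its output by $z$. Complete the system matrix to an isometry by adding an output $z'$ of dimension at most $2N+1$:
$$\|\xi_+\|^2+z^2+\|z'\|^2=\|\xi\|^2+v^2 .$$

Let the enlarged state $x$ consist of $\xi$ and a shift register holding the last $N$ values of $z'$. Its dimension is $O(W^2)$. Its dynamics $x_+=\mathcal Ax+\mathcal Bv$ satisfy $\|[\mathcal A\ \mathcal B]\|\le1$ and
$$
\|x_N\|^2=\|\xi_0\|^2+\sum_{j=0}^W(v_j^2-z_j^2). \tag{13}
$$

For $0<r\le1$, consider the dynamics $x_+=r(\mathcal Ax+\mathcal Bv)$, with stage cost $\ell=\|x\|^2+v^2-\|x_+\|^2$ and terminal matrix $\theta I$. The planning objective is
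$$\|x_0\|^2+\sum_{j=0}^Wv_j^2-(1-\theta)\|x_N\|^2 .$$
Its quadratic part in $v$ is at least $\theta\|v\|^2$, so the gain is continuous in $r$.

At $r=1$, by (13), the objective equals a constant plus $\theta\sum_j(v_j^2+s^2z_j^2)$. This is the controller of Lemma 2 for $g$. The closed loop is block triangular and has an eigenvalue greater than one. Its spectral radius still exceeds one for some $r<1$.

For that $r$, the cost $\ell$ is positive definite and $\min_v[\ell+\|x_+\|^2]=\|x\|^2$. Lemma 1 with $P=I$ supplies the required tight instance.

Parts (i) and (ii) together place the critical value of $s$ at $\pi^2/(2\ln W)+O(\ln^{-2}W)$. The formula for $\theta_W$ follows from $1-\theta=s^2/(1+s^2)$. ∎

### E. Proof of Theorem 3

**Part (i).** The symbol $\lesssim$ hides constants that depend only on $A$, $B$ and the cost bounds. Put
$$D_i=\|B_dd_i\|,\qquad \varepsilon_t=\sum_{i=t}^{\min\{t+W,\,T-1\}}\rho^{i-t}\|B_de_{i|t}\| .$$
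For $t>T-N$, Proposition 1 gives $\|u_t-u_t^\star\|\lesssim\varepsilon_t$ directly.

Let $t\le T-N$, and let $y_t$ be the planned terminal state. Put $\gamma_t=(\theta P_{\max}-P_{t+N})y_t$. The terminal cost $x^\top P_{t+N}x+2\gamma_t^\top x$ has the same gradient at $y_t$ as $\theta\|x\|^2_{P_{\max}}$, so it produces the same plan. Dynamic programming with this terminal cost uses the offline matrices $P_k$, and gives
$$
u_t-u_t^\star=-\sum_{i=t}^{t+W}K_t^{d,i}B_de_{i|t}+\sum_{i>t+W}K_t^{d,i}B_dd_i-S_t^{-1}B^\top\Phi(t+N,t+1)^\top\gamma_t . \tag{14}
$$

We next bound $y_t$. Since $1/2\le\theta\le1$, the Riccati matrices of (3) lie between $Q_{\min}/2$ and $P_{\max}$. Along an undisturbed plan, the cost-to-go contracts by $\rho^2$ at each step. The planned transition matrices over $k$ steps therefore have norm at most $\sqrt2\,\tau\rho^k$.

By the formula of Proposition 1, applied to (3), the planned closed loop is forced at stage $k$ by a vector of norm $\lesssim\sum_{i=k}^{t+W}\rho^{i-k}\|B_dd_{i|t}\|$. Since
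$$\sum_{k\le i}\rho^{t+W-k}\rho^{i-k}\le\frac{\rho^{t+W-i}}{1-\rho^2},$$
we obtain
$$\|y_t\|\lesssim\|x_t\|+\sum_{i=t}^{t+W}\rho^{t+W-i}\|B_dd_{i|t}\| .$$
Insert this in (14), and use $\rho^W\le\rho^{i-t}$ for the forecast errors. This gives
$$
\|u_t-u_t^\star\|\lesssim\varepsilon_t+\rho^W\Big(\|x_t\|+\sum_i\rho^{|t+W-i|}D_i\Big). \tag{15}
$$

The actual state follows the undisturbed closed loop of $\mathrm{MPC}(\theta)$, with a forcing term of norm $\lesssim\varepsilon_t+\sum_{i\ge t}\rho^{i-t}D_i$. By (7), with its $W$-independent constant, and Young's inequality,
$$\sum_{t\le T-N}\|x_t\|^2\lesssim\|x_1\|^2+\sum_iD_i^2+\sum_t\varepsilon_t^2 .$$
Finally, the Cauchy–Schwarz inequality gives $\varepsilon_t^2\le(1-\rho)^{-1}\sum_i\rho^{i-t}\|B_de_{i|t}\|^2$. Square (15), sum over $t$, and apply the regret formula of Proposition 1.

**Part (ii).** Take the instance from Theorem 1(ii) or Theorem 2(ii), with zero disturbances and exact forecasts. Let $\lambda$ be a closed-loop eigenvalue with $|\lambda|>1$. Choose a unit vector $x_1$ in the corresponding real invariant line or plane.

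Then $\|x_t\|\ge c'|\lambda|^{t-1}$ for $t\le T-W$, with $c'>0$ independent of $T$. The offline cost is at most $\lambda_{\max}(P_{\max})$. Hence
$$\mathrm{Regret}\ge\lambda_{\min}(Q_{\min})\,c'^2\,|\lambda|^{2(T-W-1)}-\lambda_{\max}(P_{\max}),$$
which proves the claim. ∎
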